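\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Bounds and Constructions for\\ Spanning Bipartite Block Designs with Few Blocks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spanning bipartite block design (SBBD) on $K_{v_1,v_2}$, $v_1\ge v_2$, is used to estimate $(v_1-1)(v_2-1)$ independent contrasts. We ask how many blocks beyond this number are needed.
If all blocks have the same size, we prove that at least $v_2-1$ extra blocks are needed, and we show that this is sharp for infinitely many square and non-square designs.
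Blocks of unequal sizes do exponentially better. For any fixed $u_1,u_2$ and $v_i=2^mu_i$ with $m$ large, we construct SBBDs with $O(\log v_2)$ extra blocks.
No bounded number of extra blocks gives the precision of these designs: at least $(1-o(1))\log_2\log_2v_2$ are necessary.
On $K_{16,16}$ we give a design with $232$ blocks, whereas equal block sizes require $240$.
\\[0.3cm]
\textbf{Keywords.} spanning bipartite block design, Fisher's inequality, rectangular design, Hadamard matrix, A-efficiency
\\[0.3cm]
\textbf{AMS classification.} 05B05, 05B20, 62K05, 62K10
\end{abstract}

\section{Introduction}

Suppose that an unknown effect is attached to each edge of the complete bipartite graph $K_{v_1,v_2}$, and that one observation measures the total effect on a chosen subgraph. Throughout the paper,
\[
v_1\ge v_2\ge2,\qquad n=v_1v_2,\qquad d=(v_1-1)(v_2-1).
\]
Let $W\subset\R^n$ be the $d$-dimensional space of edge weights whose sum at every point is zero. Chisaki, Fuji-Hara and Miyamoto \cite{CFM} studied the model
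\begin{equation}\label{eq:model}
\mathbf y=X\boldsymbol\tau+\boldsymbol\epsilon,\qquad \boldsymbol\tau\in W,
\end{equation}
in which $X$ is an $N\times n$ $(0,1)$-matrix and the errors are uncorrelated with variance $\sigma^2$. They introduced spanning bipartite block designs (SBBDs) as balanced choices of $X$, and proved that the semi-regular ones are A-optimum in a suitable class.

Each block costs one observation, so it is natural to ask how small $N$ can be when $\boldsymbol\tau$ is estimable. We call
\[
\rho=N-d
\]
the \emph{excess} of the design. The usual rank proof of Fisher's inequality \cite{Bose} gives only $\rho\ge1$. On $K_{v,v}$, the smallest designs in \cite{CFM} and in its sequel \cite{CFM2} have $v(v-1)$ blocks, that is, excess $v-1$. They are obtained when $v$ is a prime power. We know of no smaller design in the literature.

Two older objects are related. An SBBD with constant block size is a rectangular design in the sense of Vartak \cite{Vartak}. A complete set of mutually orthogonal binary frequency squares \cite{BCMW} gives an orthogonal basis of $W$, and so a matrix $X$ with only $d$ rows. That matrix is not an SBBD, because the edges are not equally replicated. Adding the complements of its rows corrects this, but doubles $N$.

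In this paper we show that the answer depends strongly on whether the blocks have equal sizes.
Section 2 contains the definitions and two basic lemmas.
In Section 3 we prove that a constant block size forces $\rho\ge v_2-1$ (Theorem \ref{thm:fisher}), and we give lower bounds for arbitrary block sizes (Theorem \ref{thm:lower}).
In Section 4 we construct non-square designs with constant block size and $\rho=v_2-1$. We then prove our main result, Theorem \ref{thm:main}, which gives designs of logarithmic excess in which $v_1$ and $v_2$ have any prescribed odd parts.
In Section 5 we discuss the efficiency of these designs and the questions that remain.

\section{Spanning Bipartite Block Design}

\begin{Definition}[\cite{CFM}]
Let $K_{v_1,v_2}$ have point sets $V_1$ and $V_2$. A list of $N$ subgraphs, called \emph{blocks}, is an SBBD$(v_1,v_2,N;\Lambda)$, $\Lambda=(\mu,\lambda_{12},\lambda_{21},\lambda_{22})$, if
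\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item every block has an edge at every point (the spanning condition),
\item every edge lies in $\mu$ blocks,
\item two distinct edges lie together in $\lambda_{12}$, $\lambda_{21}$ or $\lambda_{22}$ blocks, according as they meet in $V_1$, meet in $V_2$, or are disjoint.
\end{enumerate}
\end{Definition}

The \emph{size} $|B|$ of a block is its number of edges, and its \emph{density} is $p_B=|B|/n$. A block is \emph{semi-regular} if its degrees are constant on $V_1$ and constant on $V_2$. These degrees are then $p_Bv_2$ and $p_Bv_1$. As in \cite{CFM}, an SBBD is called semi-regular only if all its blocks are semi-regular with the \emph{same} degrees.

The rows of the design matrix $X$ are the incidence vectors of the blocks. Write $J$ for an all-ones matrix and $\one$ for an all-ones vector, and put
\[
P=\Big(I-\frac{J}{v_1}\Big)\otimes\Big(I-\frac{J}{v_2}\Big),\quad
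P_1=\Big(I-\frac{J}{v_1}\Big)\otimes\frac{J}{v_2},\quad
P_2=\frac{J}{v_1}\otimes\Big(I-\frac{J}{v_2}\Big).
\]
These are mutually orthogonal projections of ranks $d$, $v_1-1$ and $v_2-1$, and the image of $P$ is $W$. Conditions (ii) and (iii) hold exactly when
\[
X^tX=\alpha P+\beta P_1+\gamma P_2+\delta J/n
\]
for some $\alpha,\beta,\gamma,\delta$. In that case $\alpha=\mu-\lambda_{12}-\lambda_{21}+\lambda_{22}$ is an integer. The vector $\boldsymbol\tau$ is estimable exactly when $\alpha>0$, and every unit contrast in $W$ is then estimated with variance $\sigma^2/\alpha$; see \cite{CFM}. \emph{From now on, every SBBD is assumed to have $\alpha>0$.} Then $\delta>0$, and so $\rho\ge1$.

\begin{Lemma}\label{lem:rank}
If $\rho\le v_2-1$, then every block is semi-regular.
\end{Lemma}

\begin{proof}
If $\beta$ or $\gamma$ were positive, $X^tX$ would have rank at least $d+1+(v_2-1)>N$. Hence $XP_1=XP_2=0$, and every row of $X$ lies in $W\oplus\R\one$.
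\end{proof}

The lemma does not say that different blocks have the same degrees. This freedom is what we use in Section 4.

\begin{Lemma}\label{lem:M}
Suppose that every block is semi-regular, and let $M=\alpha I_N-XPX^t$. Then $M$ has integer entries, $M/\alpha$ is an orthogonal projection of rank $\rho$, and $M\one=\alpha\one$. The diagonal entry belonging to a block $B$ is $\alpha-np_B(1-p_B)$, and it is at least $1$.
\end{Lemma}

\begin{proof}
Put $Y=XP$. Its rows are obtained from those of $X$ by subtracting $p_B\one^t$. So the $(B,B')$ entry of $YY^t$ is the integer $|B\cap B'|-(p_Bv_1)(p_{B'}v_2)$. Since $Y^tY=\alpha P$, the matrix $YY^t/\alpha$ is an orthogonal projection of rank $d$. Also $\one^tY=\mu\one^tP=0$, which gives $M\one=\alpha\one$. Thus $M$ is positive semidefinite and has no zero row, so its diagonal entries are positive.
\end{proof}

\section{Lower Bounds}

\subsection{Constant block size}

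\begin{Theorem}\label{thm:fisher}
An SBBD with constant block size has $\rho\ge v_2-1$, that is,
\[
N\ge v_1(v_2-1).
\]
If equality holds, then the design is semi-regular, and
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item the degree $k$ of the points of $V_2$ satisfies $k(k-1)\equiv0\pmod{v_1-1}$,
\item either $v_1=v_2$ or $4v_1\le v_2^2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Assume $\rho\le v_2-1$. By Lemma \ref{lem:rank}, the design is semi-regular. Let $p$ be its density and put $\pi=p(1-p)$. We have $\mu=Np$ and $X^tX=\alpha P+Np^2J$. The trace and the entries of this matrix give
\[
\frac{\alpha}{n}=\frac{N\pi}{d},\quad
\mu-\lambda_{12}=\alpha-\frac{\alpha}{v_1},\quad
\mu-\lambda_{21}=\alpha-\frac{\alpha}{v_2},\quad
N\lambda_{22}-\mu^2=\frac{N\alpha}{n}.
\]
In particular $0<\pi\le1/4$. Consider
\[
\Delta=\frac{\pi}{d}\,(v_1-1-\rho)(v_2-1-\rho)
=\frac{\pi}{d}\,\big(N-v_2(v_1-1)\big)\big(N-v_1(v_2-1)\big).
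\]
Expanding the last product, we obtain
\[
\Delta=(N\lambda_{22}-\mu^2)-(\mu-\lambda_{12})-(\mu-\lambda_{21})+(pv_1)(v_2-pv_2),
\]
so $\Delta$ is an integer. If $1\le\rho<v_2-1$, then $0<\Delta<1/4$, which is impossible. This proves the bound.

Now let $N=v_1(v_2-1)$. The integer $\alpha/v_2$ equals $k(v_1-k)/(v_1-1)$, and (a) follows. Write $p=s/g$ in lowest terms. Then $g$ divides $v_1$ and $v_2$, say $v_1=hg$. Since $k(v_1-k)=h^2s(g-s)$ and $h$ is prime to $v_1-1$, the number $v_1-1$ divides $s(g-s)$. Suppose $v_1>v_2$. Then $h\ge2$, so
\[
2g-1\le v_1-1\le s(g-s)\le g^2/4 .
\]
Hence $g\ge8$ and $4v_1\le g^2+4$. Since $g$ divides $4v_1$, we get $4v_1\le g^2\le v_2^2$.
\end{proof}

\begin{Corollary}\label{cor:cfm}
The regular SBBDs with $v(v-1)$ blocks constructed in \cite{CFM} have the fewest blocks among all SBBDs on $K_{v,v}$ with constant block size.
\end{Corollary}

A full description of the equality case would be difficult. Suppose that $v_1=v_2=v$ and that $v-1$ is a prime power. Then (a) forces $k=1$ or $k=v-1$. The blocks, or their complements, form a sharply $2$-transitive set of permutations, and such a set exists exactly when there is a projective plane of order $v$; see \cite{Hand}.

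\subsection{Arbitrary block sizes}

\begin{Theorem}\label{thm:lower}
Every SBBD has $\rho\ge4d/n$. In particular, $\rho\ge4$ when $v_2\ge8$. If $\alpha\ge n/4$, then
\[
v_2\le16\,(2\rho)^{2^\rho},
\]
and hence $\rho\ge(1-o(1))\log_2\log_2v_2$ as $v_2\to\infty$.
\end{Theorem}

\begin{proof}
Since $4d/n<4-4/v_2\le v_2$, both inequalities hold if $\rho\ge v_2$. So assume $\rho<v_2$. Then Lemma \ref{lem:M} applies, and $N<n$. We have $\alpha\rho=\tr M\ge N$ and $\alpha d=\sum_Bnp_B(1-p_B)\le Nn/4$. Therefore
\begin{equation}\label{eq:ratio}
\rho\ge N/\alpha\ge4d/n\ge4-8/v_2 ,
\end{equation}
which proves the first assertion.

Let $\alpha\ge n/4$. The matrix $M$ is the Gram matrix of vectors $w_B\in\R^\rho$ with $\sum_Bw_Bw_B^t=\alpha I$. The vector $u=\alpha^{-1}\sum_Bw_B$ satisfies $\langle w_B,u\rangle=1$ for every $B$, and $|u|^2=N/\alpha<4$.

Choose a basis $w_1,\dots,w_\rho$ from the $w_B$, taking each time a shortest vector outside the span of the earlier ones. Put $m_i=|w_i|^2$ and $D_i=m_1\cdots m_i$, and let $u_i$ be the projection of $u$ onto the span of $w_1,\dots,w_i$. Here $D_0=1$ and $u_0=0$. If $G$ is the Gram matrix of $w_1,\dots,w_i$, then $|u_i|^2=\one^tG^{-1}\one$. This is a rational number less than $4$ whose denominator is at most $\det G\le D_i$. Hence
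\begin{equation}\label{eq:gap}
4-|u_i|^2\ge1/D_i\qquad(0\le i\le\rho).
\end{equation}

Let $i<\rho$ and $u'=u-u_i$. Then
\[
\sum_B\langle w_B,u'\rangle=\alpha|u'|^2=\sum_B\langle w_B,u'\rangle^2 .
\]
A term can be non-zero only if $|w_B|^2\ge m_{i+1}$. Since $\tr M=\alpha\rho$, there are at most $\alpha\rho/m_{i+1}$ such terms. The Cauchy--Schwarz inequality now gives $|u'|^2\le\rho/m_{i+1}$. Together with (\ref{eq:ratio}) and (\ref{eq:gap}), this shows that
\[
\frac1{D_i}\le\frac8{v_2}+\frac{\rho}{m_{i+1}}\quad(i<\rho),\qquad \frac1{D_\rho}\le\frac8{v_2}.
\]
Let $j\le\rho$ be the least index with $D_j>v_2/16$. For $i<j$ we get $m_{i+1}\le2\rho D_i$, that is, $2\rho D_{i+1}\le(2\rho D_i)^2$. Thus $v_2/16<D_j\le(2\rho)^{2^j}$.
\end{proof}

\section{Constructions of SBBD}

\subsection{A construction using a partition of an orthogonal basis}

Let $v_i=2^{m_i}h_i$ for $i=1,2$, where $h_i\ge1$ is the order of a Hadamard matrix $H_i$. Number the rows of $H_i$ from $0$, and let row $0$ be all ones. Put
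\[
\Gamma_i=\F_2^{m_i},\qquad \I_i=\Gamma_i\times\{0,\dots,h_i-1\},\qquad \Gamma=\Gamma_1\times\Gamma_2,\qquad \I=\I_1\times\I_2 .
\]
We identify $\Gamma_i$ with $\Gamma_i\times\{0\}$, so that $\Gamma\subseteq\I$. The group $\Gamma$ acts freely on $\I$ by addition. All orbits in $\I$ of a subgroup $S$ are called \emph{cosets} of $S$.

For $(a,j)\in\I_i$, let $f_{(a,j)}\in\R^{v_i}$ be the Kronecker product of $((-1)^{a\cdot x})_{x\in\Gamma_i}$ and row $j$ of $H_i$. For $z=(z_1,z_2)\in\I$, let $g_z=f_{z_1}\otimes f_{z_2}$. The $g_z$ are orthogonal $\pm1$ vectors in $\R^n$, and $g_0=\one$. For $y\in\Gamma$ we have $g_{z+y}=g_z\circ g_y$, where $\circ$ is the entrywise product. The vectors indexed by
\[
\Theta=\{(z_1,z_2)\in\I: z_1\ne0,\ z_2\ne0\}
\]
form a basis of $W$. We call $\I\setminus\Theta$ the \emph{axes}.

\begin{Definition}
A set $T\subseteq\Theta\cup\{0\}$ is a \emph{tower of height $s\ge1$} if there are subgroups $S^{(1)}\subset\dots\subset S^{(s)}$ of $\Gamma$ with $|S^{(k)}|=2^k$, and a partition
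\[
T=S^{(s)}\cup T^{(1)}\cup\dots\cup T^{(s)}
\]
in which $T^{(k)}$ consists of $4^{s-k}$ cosets of $S^{(k)}$. Such a set has $4^s$ elements. An \emph{octet} is a subgroup of order $8$ contained in $\Theta\cup\{0\}$.
\end{Definition}

Half of a tower is subject to invariance under only one translation, as the next lemma records.

\begin{Lemma}\label{lem:crit}
Let $T\subseteq\Theta\cup\{0\}$ have $4^s$ elements. Suppose that $T$ contains $2^{s-1}$ cosets of a subgroup $S$ of order $2^s$, including $S$ itself, and that $T+\xi=T$ for some non-zero $\xi\in S$. Then $T$ is a tower.
\end{Lemma}

\begin{proof}
Take any chain from $S^{(1)}=\{0,\xi\}$ to $S^{(s)}=S$. Distribute the $2^{s-1}-1$ other cosets of $S$ by putting $2^{s-k}$ of them in $T^{(k)}$, for $2\le k\le s$. Let $T^{(1)}$ be the remaining half of $T$.
\end{proof}

When $T$ is a union of cosets of $S^{(s)}$, the following lemma is essentially Kharaghani's construction of Bush-type Hadamard matrices; see \cite{Kh85,Kh00}. Its inductive step adapts the familiar fourfold concatenation of bent functions.

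\begin{Lemma}\label{lem:basis}
If $T$ is a tower of height $s$, then the span of $\{g_z:z\in T\}$ has an orthogonal basis of $\pm1$ vectors whose sum is $2^s\one$. Each of these vectors has mean $2^{-s}$.
\end{Lemma}

\begin{proof}
Put $S^{(0)}=\{0\}$. The values of the $g_y$, $y\in S^{(k)}$, divide the edges into $2^k$ sets of equal size, which we call $k$-classes. The incidence vectors $\one_C$ of the $k$-classes span the same space as these $g_y$.

For $k=s,s-1,\dots,0$ and each $k$-class $C$, we construct $4^{s-k}$ orthogonal vectors such that
\begin{itemize}
\item they are $\pm1$ on $C$ and $0$ elsewhere,
\item their sum is $2^{s-k}\one_C$,
\item they lie in the span of the $g_z$ with $z\in S^{(s)}\cup T^{(k+1)}\cup\dots\cup T^{(s)}$.
\end{itemize}
For $k=s$, take $\one_C$. Suppose that the vectors exist for some $k\ge1$. A $(k-1)$-class is the union of two $k$-classes $C'$ and $C''$, with vectors $F'_i$ and $F''_i$, $1\le i\le4^{s-k}$. Let $z_i$ represent the $i$-th coset in $T^{(k)}$, and put
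\[
G'_i=g_{z_i}\circ\one_{C'},\qquad G''_i=g_{z_i}\circ\one_{C''}.
\]
These two vectors have disjoint supports and lie in the span of the $g_z$ with $z\in z_i+S^{(k)}$. So all the vectors $F'_i,F''_i,G'_i,G''_i$ are orthogonal, and they have equal length. The vectors
\[
F'_i+G''_i,\qquad F'_i-G''_i,\qquad F''_i+G'_i,\qquad F''_i-G'_i
\]
then have the required properties for $k-1$.

The case $k=0$ gives the basis. Taking the inner product of a basis vector $Z$ with the sum of all of them, we get $2^sZ^t\one=n$.
\end{proof}

\begin{Theorem}\label{thm:partition}
Suppose that $a$ towers and $b$ octets, with $0$ removed from each, partition $\Theta$. Then there is an SBBD on $K_{v_1,v_2}$ with $\alpha=n/4$ and $\rho=a+9b$, all of whose blocks are semi-regular. A tower of height $s$ contributes $4^s$ blocks of density $(1-2^{-s})/2$.
\end{Theorem}

\begin{proof}
For each tower, take the $4^s$ vectors $Z$ of Lemma \ref{lem:basis}. An octet divides the edges into eight classes $C$ as in the proof of that lemma. For it, take each of the eight vectors $Z=\one-2\cdot\one_C$ twice. In both cases the vectors belonging to the set $T$ lie in the span of $\{g_z:z\in T\}$, their sum is a multiple of $\one$, and
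\[
\sum ZZ^t=\sum_{z\in T}g_zg_z^t+cJ,
\]
where $c=0$ for a tower and $c=8$ for an octet. Their number is $|T\setminus\{0\}|+1$ for a tower and $|T\setminus\{0\}|+9$ for an octet.

Let the rows of $X$ be all the vectors $(\one-Z)/2$. Since $\sum_{z\in\Theta}g_zg_z^t=nP$, we have $X^tX=(n/4)P+c'J$ for some $c'$. Hence (ii) and (iii) hold. Every row is a non-zero vector of $W\oplus\R\one$. So every block is semi-regular with positive degrees, and (i) holds.
\end{proof}

\begin{Example}\label{ex:16}
Let $v_1=v_2=16$ and $h_1=h_2=1$. Write the elements of $\F_2^4$ as $0,\dots,15$, with binary addition without carries. The following array partitions $\Theta$ into seven sets. Its rows are indexed by $z_1$ and its columns by $z_2$.
\begin{center}
\ttfamily
\begin{tabular}{r|cccc}
 & \textrm{1--3} & \textrm{4--7} & \textrm{8--11} & \textrm{12--15}\\ \hline
1 & GAC & BEBE & BEBE & BBDD\\
2 & BGF & AEAE & AEAE & CCDD\\
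3 & DEG & ABAB & ABAB & BBCC\\ \hline
4 & ABA & AADD & BBAD & ECCC\\
5 & ABA & DDAA & AEBF & CCCE\\
6 & CCB & DDAA & BBCE & CECC\\
7 & CCB & AADD & FCDB & CCEC\\ \hline
8 & ABA & CBCC & AACC & BBBA\\
9 & ABA & CCBC & CCAA & BABB\\
10 & CCB & BCCC & AAAA & BBAB\\
11 & CCB & CCCB & AAAA & ABBB\\ \hline
12 & ABA & BBCB & AACC & BAAA\\
13 & ABA & BCBB & CCAA & AABA\\
14 & CCB & BBBC & CCCC & ABAA\\
15 & CCB & CBBB & CCCC & AAAB
\end{tabular}
\end{center}
Each set becomes a tower when $0$ is added. In the table below, $S^{(k)}$ is generated by the first $k$ generators, and $T^{(3)}$ and $T^{(2)}$ are given by coset representatives. The rest of the set is $T^{(1)}$.
\begin{center}
\begin{tabular}{c|l|c|l}
set & generators & $T^{(3)}$ & $T^{(2)}$\\ \hline
\texttt A & $(1,2),(6,7),(8,8)$ & $(4,1)$ & $(8,9),(10,8),(10,9),(10,10)$\\
\texttt B & $(2,1),(4,8),(8,12)$ & $(5,2)$ & $(8,13),(9,12),(9,14),(9,15)$\\
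\texttt C & $(1,3),(4,13),(10,7)$ & $(6,1)$ & $(8,6),(8,7),(10,5),(10,6)$\\
\texttt D & $(3,1),(1,14)$ & & $(4,11)$\\
\texttt E & $(3,2),(1,5)$ & & $(5,9)$\\
\texttt F & $(2,3)$ & & \\
\texttt G & $(1,1)$ & &
\end{tabular}
\end{center}
We obtain an SBBD$(16,16,232;\Lambda)$ with $\Lambda=(98,38,38,42)$. It has $192$ blocks of degree $7$, $32$ of degree $6$ and $8$ of degree $4$. By Theorem \ref{thm:fisher}, a constant block size would require $240$ blocks. The design with $240$ blocks that the method of \cite{CFM} produces from a $(16,6,2)$-BIBD has the same value $\alpha=64$.
\end{Example}

\subsection{Semi-regular SBBD with the fewest blocks}

Corollary \ref{cor:cfm} shows that Theorem \ref{thm:fisher} is sharp when $v_1=v_2$ is a prime power. It is also sharp for infinitely many non-square designs.

\begin{Theorem}\label{thm:tight}
Let $v_1=4^a$ and $v_2=2^b$, where $a<b\le2a$. Then there is a semi-regular SBBD on $K_{v_1,v_2}$ with $v_1(v_2-1)$ blocks.
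\end{Theorem}

\begin{proof}
Take $h_1=h_2=1$ and identify $\Gamma_2$ with $\F_{2^b}$. Choose an additive subgroup $K$ of order $2^a$ and an element $c\notin K$, and identify $\Gamma_1$ with $K\times K$. For $r\in\F_{2^b}^*$, put
\[
S_r=\{((x,0),rx):x\in K\},\qquad
T_r=S_r\cup\{((x,y),r(x+c)):x,y\in K,\ y\ne0\}.
\]
The set $T_r$ is a union of $2^a$ cosets of $S_r$, so it is a tower of height $a$. Each element of $\Theta$ lies in exactly one $T_r$. Theorem \ref{thm:partition} gives a design with $\rho=v_2-1$ whose blocks all have density $(1-2^{-a})/2$.
\end{proof}

The case $b=a+1$ shows that the inequality in Theorem \ref{thm:fisher}(b) is sharp. For $a=2$ and $b=3$ we obtain an SBBD$(16,8,112;\Lambda)$ with $\Lambda=(42,12,14,16)$.

\subsection{SBBD with logarithmic excess}

We need one small partition for the elements near the axes.

\begin{Lemma}\label{lem:F8}
For each $r\in\F_8^*$ there are a non-zero vector $\xi_r=(x_r,rx_r)\in\F_8\times\F_8$ and two $8$-element sets $D_r,D'_r$, both invariant under addition of $\xi_r$, such that the $D_r$ partition $\F_8\times\F_8^*$ and the $D'_r$ partition $\F_8^*\times\F_8$.
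\end{Lemma}

\begin{proof}
Let $H$ be an additive subgroup of $\F_8$ of order $4$, and let $c\notin H$. Put $\phi(x)=x+c$ for $x\in H$, and $\phi(x)=x$ otherwise. Then $\phi$ is never zero, and $\phi(x+y)=\phi(x)+y$ for $y\in H$. Take
\[
D_r=\{(x,r\phi(x)):x\in\F_8\},\qquad D'_r=\{(\phi(y)/r,y):y\in\F_8\},
\]
and let $x_r$ be a non-zero element of $H\cap r^{-1}H$.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $h_1\ge h_2$ be orders of Hadamard matrices, and let $v_i=2^mh_i$. For all sufficiently large $m$, there is an SBBD on $K_{v_1,v_2}$ with $\alpha=n/4$ and
\[
N<(v_1-1)(v_2-1)+2^{17}h_1h_2\,m .
\]
\end{Theorem}

\begin{proof}
We construct a partition as in Theorem \ref{thm:partition}. We start with $O(m)$ small subgroups and enlarge all but one of them. Away from the axes, everything we add is invariant under one fixed translation $\xi$. What is left over is then also invariant under $\xi$, and it forms the last tower.

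\medskip\noindent\textit{Step 1. Notation.}
Let $\kappa$ be the least power of $2$ with $\kappa^2\ge128m$. Let $Q=2^e$ be the least power of $64$ with $Q\ge h_1h_2\kappa^2$, and put $t=m-\log_2\kappa$. Then $Q<2^{15}h_1h_2m$, the number $Q$ is a power of $4$, and $\F_8\subset\F_Q$. For large $m$ we have
\begin{equation}\label{eq:large}
\kappa\ge16(h_1+h_2+1),\qquad t\ge2e,\qquad 2^{t+1}+v_1+v_2\le4^t/2 .
\end{equation}
Write $\Gamma_1=\Gamma_2=U\oplus\F_2^{m-t}$ with $U=\F_Q\oplus\F_{2^{t-e}}$, and consider the subgroups
\[
G_0=\F_8\times\F_8\ \subset\ G_1=\F_Q\times\F_Q\ \subset\ G_2=U\times U
\]
of $\Gamma$. We call the elements $r\in\F_Q^*$ \emph{slopes}. Choose distinct elements $\theta_r\in\F_{2^{t-e}}^*$ with $\theta_1=1$, and put
\[
L_r=\{(x,rx):x\in\F_Q\}\ \subset\
\widehat L_r=\{((x,y),(rx,\theta_ry)):(x,y)\in U\}.
\]
The sets $L_r\setminus\{0\}$ partition $\Theta\cap G_1$. Fix a non-zero $\xi_r\in L_r$ for each slope, using Lemma \ref{lem:F8} when $r\in\F_8^*$. Put $\xi=\xi_1$. Note that $\xi\notin\widehat L_r$ for $r\ne1$.

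\medskip\noindent\textit{Step 2. The elements near the axes.}
Exactly $(v_1+v_2-2Q)/8$ cosets of $G_0$ lie outside $G_1$ and meet the axes. Each of them meets $\Theta$ in a translate of $\F_8\times\F_8^*$ or of $\F_8^*\times\F_8$. By Lemma \ref{lem:F8}, the union of these intersections has a partition into sets $R_r$, $r\in\F_8^*$, such that
\[
|R_r|=v_1+v_2-2Q,\qquad R_r+\xi_r=R_r .
\]
Put $R_r=\emptyset$ for all other slopes. Let $\Theta_0$ be the part of $\Theta$ outside $G_1$ and all the $R_r$. It is a union of cosets of $G_0$, so $\Theta_0+\xi=\Theta_0$.

\medskip\noindent\textit{Step 3. The sizes of the towers.}
For large $m$, the number
\[
\omega=d-(Q-1)^2-(4^{m-1}-Q)
\]
is a positive multiple of $Q$. Subtract from it greedily terms of the form $4^s-Q$, for $s=t,t-1,\dots,e/2+1$. The last of these terms is $3Q$, so the remainder is $c_0Q$ with $c_0\in\{0,1,2\}$. Since $4^{s+1}-Q\le5(4^s-Q)$, each $s<t$ is used at most four times. Moreover,
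\[
\omega/(4^t-Q)=(h_1h_2-\tfrac14)\kappa^2+o(1).
\]
So for large $m$ the value $s=t$ is used at least six times and at most $(h_1h_2-\frac14)\kappa^2$ times. The total number $\nu$ of terms therefore satisfies
\begin{equation}\label{eq:nu}
\nu\le(h_1h_2-\tfrac14)\kappa^2+4m\le(h_1h_2-\tfrac7{32})\kappa^2\le Q-4 .
\end{equation}
Assign the terms to distinct slopes $r\ne1$, and call these slopes \emph{active}. Write $4^{s_r}-Q$ for the term assigned to $r$. We arrange that the six slopes in $\F_8^*\setminus\{1\}$ are active and have $s_r=t$. Call $c_0$ further slopes $r\ne1$ \emph{split}, and call the remaining slopes $r\ne1$ \emph{idle}.

\medskip\noindent\textit{Step 4. Reserving room.}
Let $U'$ be a subgroup of index $2$ in $\Gamma_1$ that contains $U$, and put $S_*=\{(a,a):a\in U'\}$. Then $S_*\cap G_2=\widehat L_1$ and $S_*\setminus L_1\subseteq\Theta_0$. The set $(\Gamma_1\setminus U')\times(\Gamma_2\setminus U')$ lies in $\Theta_0$ and consists of $\kappa/2$ cosets of $S_*+G_2$. Let $A_*$ be the union of half of them. Then $A_*$ is a union of $2^{m-2}$ cosets of $S_*$, and also a union of $\kappa^2/8$ cosets of $G_2$.

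Call a coset of $G_2$ \emph{free} if it is disjoint from the axes, from $S_*$ and from $A_*$. Free cosets lie in $\Theta_0$. There are $h_1h_2\kappa^2$ cosets of $G_2$ in all. At most $(h_1+h_2)\kappa$ of them meet the axes, and $\kappa/2$ meet $S_*$. By (\ref{eq:large}) and (\ref{eq:nu}), at least
\[
(h_1h_2-\tfrac3{16})\kappa^2\ge\nu+1
\]
cosets are free. Give each active slope its own free coset, and keep one more free coset as a spare.

\medskip\noindent\textit{Step 5. Active slopes.}
Let $r$ be active and $s=s_r$. Choose a subgroup $S_r\subseteq\widehat L_r$ of order $2^s$ containing $\xi_r$, with $S_r\subseteq L_r$ if $s\le e$, and $S_r\supset L_r$ if $s>e$. Put
\[
A_r=(S_r\setminus L_r)+\{0,\xi\}.
\]
This set is invariant under $\xi_r$ and $\xi$. Its elements have the form $((x,y),(x',\theta_ry))$ with $y\ne0$. Hence the sets $A_r$ lie in $\Theta_0\cap G_2$, are pairwise disjoint, and do not meet $S_*$.

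The number $\ell=|L_r|+|A_r|+|R_r|$ is a multiple of $4$, and we claim that $\ell\le4^s/2$. If $s\le e$, then $\ell=Q\le4^{s-1}$. If $s>e$, then $\ell\le2^{s+1}+|R_r|$. Here $R_r$ is empty unless $s=t$, and in that case (\ref{eq:large}) applies. This proves the claim.

In the free coset of $r$, which has $4^t$ elements, choose $2^{s-2}$ cosets of $S_r+\{0,\xi\}$. Together they have $4^s/2$ elements. Add further cosets of the group $\langle\xi_r,\xi\rangle$ of order $4$, from the same free coset, until the resulting set $C_r$ has $4^s-\ell$ elements. Then
\[
T_r=L_r\cup A_r\cup R_r\cup C_r
\]
has $4^s$ elements and is invariant under $\xi_r$. It contains $S_r$ and $2^{s-1}$ other cosets of $S_r$. By Lemma \ref{lem:crit}, it is a tower. Its part $A_r\cup C_r$ in $\Theta_0$ is invariant under $\xi$.

\medskip\noindent\textit{Step 6. Idle and split slopes.}
If $r$ is idle, we use $L_r$ itself. It is a subgroup of order $4^{e/2}$, so it is a tower by Lemma \ref{lem:crit}.

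If $r$ is split, regard $L_r$ as a vector space over $\F_8$. Its $(Q-1)/7$ one-dimensional subspaces are octets. We enlarge $Q/8$ of them and keep the others. To enlarge an octet, choose a subgroup $S$ of order $4$ in it, and add one coset of $S+\{0,\xi\}$ lying in the spare free coset. The result is a union of four cosets of $S$, so it is a tower of height $2$. At most $Q/4$ cosets are added in all. The spare coset contains $4^{t-e}\ge Q^2$ cosets of $G_1$, so we can choose the added cosets in distinct cosets of $G_1$. Each split slope thus covers $L_r$ and a $\xi$-invariant set of $Q$ elements of $\Theta_0$.

\medskip\noindent\textit{Step 7. The last tower.}
The sets of Steps 5 and 6 meet pairwise only in $0$, and they cover $(Q-2)(Q-1)+\omega$ elements of $\Theta$. Let $T_1$ consist of $0$ and all other elements of $\Theta$. By the definition of $\omega$, we have $|T_1|=4^{m-1}$.

The set $T_1$ is the union of $L_1$, $R_1$ and the complement in $\Theta_0$ of a $\xi$-invariant set. Hence $T_1+\xi=T_1$. It contains the subgroup $S_*$ of order $2^{m-1}$, which contains $\xi$, and it contains the $2^{m-2}$ cosets of $S_*$ in $A_*$. By Lemma \ref{lem:crit}, $T_1$ is a tower.

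Theorem \ref{thm:partition} now gives an SBBD with $\alpha=n/4$ and
\[
\rho\le(Q-1)+2\cdot9\cdot\frac{Q-1}{7}<4Q<2^{17}h_1h_2m .\qedhere
\]
\end{proof}

Seberry \cite{Seberry} proved that for every positive integer $u$, a Hadamard matrix of order $2^cu$ exists for all sufficiently large $c$. Taking $h_i=2^cu_i$ with $c$ fixed, and using Theorems \ref{thm:fisher}, \ref{thm:lower} and \ref{thm:main}, we obtain the following.

\begin{Corollary}\label{cor:main}
Fix positive integers $u_1\ge u_2$, and let $v_i=2^mu_i$ with $m\to\infty$. The least excess of an SBBD on $K_{v_1,v_2}$ with $\alpha\ge n/4$ is at least $(1-o(1))\log_2m$ and at most $O(m)$. Every SBBD on the same graph with constant block size has excess at least $2^mu_2-1$.
\end{Corollary}

\section{Application to Estimation}

The saving in blocks costs very little precision. Let $X$ be any $N\times n$ $(0,1)$-matrix for which $\boldsymbol\tau$ is estimable in (\ref{eq:model}). Every row $x$ satisfies $|Px|^2\le|x-\frac12\one|^2=n/4$, so $\tr(PX^tXP)\le Nn/4$. By the inequality between the arithmetic and harmonic means, the total variance of the estimators of $d$ orthonormal contrasts in $W$ is at least $4\sigma^2d^2/(Nn)$. For the designs of Theorem \ref{thm:partition} this total is $4\sigma^2d/n$. Their A-efficiency among \emph{all} $(0,1)$-matrices with $N$ rows is therefore at least $d/N$. This is $225/232$ in Example \ref{ex:16}, and $1-O((\log n)/n)$ in Theorem \ref{thm:main}.

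Two questions remain open. First, we have not closed the gap between $\log m$ and $m$ in Corollary \ref{cor:main}. Second, our proof that the excess tends to infinity uses $\alpha\ge n/4$. We do not know whether designs with smaller $\alpha$ can have bounded excess as $v_2\to\infty$.

\end{document}
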